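# Near-Optimal Dynamic Spectrum Access by Anonymous Users Under Unknown Changes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Secondary users (SUs) in dynamic spectrum access must follow changing channel statistics while avoiding each other. We consider at most $M$ SUs sharing $K\ge M$ channels for $T$ slots. The horizon consists of $V$ stationary segments, and both the idle probabilities and the set of SUs may change between segments. The SUs know $K$, $M$ and $T$, share a slot counter, observe collisions when they transmit, and may stay silent until they acquire a first channel. They have no identities, common randomness or control channel, and they know neither $V$ nor the change times. We give a local search policy whose dynamic regret on Bernoulli channels is $O(\sqrt{MKVT}\ln^7(KT))$, with no additive coordination cost. The bound extends to two-state Markov channels with an extra factor $1/\gamma$, where $\gamma$ is a known lower bound on the mixing rate. For Bernoulli channels and $M\le K/2$, even a central controller that knows the change times has worst-case regret $\Omega(\min\{MT,\sqrt{MKVT}\})$. In this case, decentralization and ignorance of the changes together cost only a polylogarithmic factor, at every network size.**

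***Index Terms*—Dynamic regret, dynamic spectrum access, multi-player multi-armed bandit, non-stationary environment.**

## I. Introduction

Dynamic spectrum access (DSA) lets secondary users (SUs) transmit on licensed channels that are momentarily idle. A SU senses one channel per slot, so it must learn which channels are worth sensing. It must also avoid the other SUs, which are looking for the same channels. Both tasks recur whenever the primary traffic or the population of SUs changes.

Ye, Wang and Wang [1] formulated this problem for piecewise-stationary Bernoulli and Markovian channels. They sought a policy that needs no prior information about the changes and no information exchange among SUs. They proposed Thompson sampling with change detection, and a second layer of Thompson sampling to reduce collisions. Their regret analysis concerns one SU, and their multi-SU policy is evaluated by simulation. They single out unsynchronized estimation as an obstacle: after a change, the SUs disagree about which channels are best.

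This leaves open how fast the environment can change before a decentralized network falls behind a centralized one. Most policies, including that of [1], have every SU or a leader estimate the $M$ best of the $K$ channels. A SU needs $K$ slots just to look at each channel once, whereas a central controller needs $K/M$. A controller can also pool all evidence of a change, whereas a SU may see none of it.

In this paper, we show that a decentralized network can do nearly as well, and that no SU needs to know which channels are best. Our contributions are the following.

- We propose *budgeted vacancy search* (BVS). Each SU holds one channel and compares it with randomly chosen ones. No estimates, identities or change alarms are exchanged. A collision only makes a SU abandon a channel that it is testing.
- In the model of Section III, we prove that BVS has regret $O(\gamma^{-1}\sqrt{MKVT}\ln^7(KT))$ without knowing the number $V$ of segments. Here $\gamma$ is a known mixing parameter, equal to 1 for Bernoulli channels. There is no condition on gaps, change sizes or segment lengths, and SUs may enter and leave at segment boundaries.
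- For Bernoulli channels and $M\le K/2$, we show that a central controller that knows the change times can improve the worst-case regret by at most a polylogarithmic factor.

For a fixed population on Bernoulli channels, the successful transmission ratio (STR) of BVS is therefore within
$$O\Big(\ln^7(KT)\sqrt{K/(M\tau)}\Big)$$
of that of the oracle, where $\tau=T/V$. At a fixed load $M/K$, segments of length polylogarithmic in $KT$ suffice, even if they are far too short for a SU to visit every channel.

Section II reviews earlier work, and Section III states the model. Section IV describes BVS. Sections V and VI prove the upper and lower bounds, and Section VII concludes. Table I collects the notation.

**TABLE I. Main Notation**

| Symbol | Meaning |
|---|---|
| $K,\ M,\ T,\ V$ | numbers of channels, SUs (at most), slots and segments |
| $\gamma$ | lower bound on the mixing rate |
| $J,\ P,\ N$ | numbers of scales, slots per round and rounds |
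| $\Gamma,\ \Lambda$ | confidence parameters |
| $L_j,\ \varepsilon_j,\ q_j$ | block length, accuracy and trial probability at scale $j$ |
| $I,\ \ell,\ B_\ell$ | nominal interval, length and budget of an epoch |
| $Z$ | total number of alarms and claims |

## II. Related Work

For stationary Bernoulli channels, the policies of [2]–[4] learn the best channels and separate the SUs by random reassignment. SIC-MMAB [5] sends statistics through deliberate collisions. Its worst-case bound is $O(K\sqrt{T\log T})$ plus a communication term proportional to $KM^3$. With indexed players and shared randomness, regret $O(MK^{11/2}\sqrt{T\log T})$ is possible without collisions [6]. For indexed players and adversarial rewards, Gan [7] obtains $O(M^{3/2}\sqrt{KT}\log^2(KMT))$ against the best fixed set of channels, a factor $M$ above the centralized rate up to logarithms. The last two results use less feedback than ours and are not superseded by it.

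Stationary Markovian channels are treated in [8], [9]. Like these works and [1], we compare with the channels of highest stationary idle probability.

For one SU in a piecewise-stationary environment, sliding windows [10] and change detection [11] are tuned using $V$. Auer, Gajane and Ortner [12] obtain the rate $\sqrt{KVT}$, up to logarithms, without knowing $V$. Wei and Luo [13] give a general reduction with the same property.

The closest multi-SU result is due to Wei and Srivastava [14]. They prove regret $O(T^{(1+\nu)/2}\ln T)$ when $V=O(T^\nu)$. They assume that $\nu$ is known, that the players are indexed, and that the means are separated by a fixed gap on which the constant depends. The bounds of [5]–[7] and [14] do not improve on the trivial bound $MT$ when $T\le K$, even for $V=1$. To our knowledge, no earlier decentralized policy attains the rate $\sqrt{MKVT}$ under unknown changes.

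BVS borrows several ideas. Randomly scheduled tests of many lengths come from [12], [13], and dyadic epochs resemble the interval covers of [15]. Testing random candidates is classical for bandits with infinitely many arms [16]. Local moves to better channels appear in [17], [18]. The lower bound adapts the standard arguments of [19], [20]. The new parts are the budget rule and the proof that it adapts to unknown changes without a network-wide restart.

## III. System Model

There are $K\ge2$ channels and $T\ge2$ slots. The state $s_k(t)$ is 1 if channel $k$ is idle in slot $t$ and 0 otherwise, and it is the same for all SUs.

In each slot, a SU senses one channel without error and transmits if it is idle. It then learns whether another SU transmitted there. The reward $r_m(t)$ of SU $m$ is 1 if it transmits alone and 0 otherwise. All SUs run the same program with private randomness and a common slot counter.

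We add one option to the model of [1]: a SU may stay silent, observing and earning nothing. BVS uses this option only before a SU acquires its first channel. If the population is fixed and starts on distinct channels, the option is never used.

### A. Non-Stationary Environment

The horizon is divided into $V$ segments of arbitrary lengths $\tau_1,\dots,\tau_V$. In segment $v$, a fixed set of $M_v\le M\le K$ SUs is present. A SU that leaves and returns counts as a new SU.

In segment $v$, channel $k$ is a two-state Markov chain with an arbitrary initial state. Its transition probabilities and idle probability satisfy
$$\rho^{01}_{k,v}+\rho^{10}_{k,v}\ge\gamma,\qquad p_{k,v}=\frac{\rho^{01}_{k,v}}{\rho^{01}_{k,v}+\rho^{10}_{k,v}},\tag{1}$$
where $\gamma\in(0,1]$. The Bernoulli model is the case $\rho^{01}_{k,v}+\rho^{10}_{k,v}=\gamma=1$.

Segments, populations and transition probabilities are fixed in advance, and the states are independent of the SUs' random choices. The SUs know only $K$, $M$, $T$ and $\gamma$.

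### B. Problem Formulation

Let $\mathcal K_v^*$ be a set of $M_v$ channels with the largest $p_{k,v}$. The regret is
$$R(T)=\sum_{v=1}^V\tau_v\sum_{k\in\mathcal K_v^*}p_{k,v}-\mathbb E\sum_{t=1}^T\sum_m r_m(t).\tag{2}$$
For a fixed population of $M$ SUs, $R(T)/(MT)$ is the shortfall in STR relative to this benchmark.

## IV. Budgeted Vacancy Search

### A. Challenges

- **Coordination without a ranking.** Short segments leave no time to agree on an assignment. The SUs must improve their channels separately and concurrently, without settling on the same one.
- **Unsynchronized detection.** A single SU adapts to unknown $V$ by exploring more after each detected change. In a network, successive changes can affect different small groups, each of which has seen no earlier change and explores slowly. BVS addresses this by limiting the *cost* of exploration instead of its frequency. A comparison is costly only if the two channels have similar quality. Hence a given channel can be costly only for SUs in a narrow range of qualities.

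### B. Trials

Fix a parameter $\kappa\ge1$, whose best value is $K/M$. Put
$$J=\lceil\log_2T\rceil,\quad N=2^J,\quad \Gamma=\lceil40\ln(KT)\rceil,\quad\Lambda=\lceil\Gamma/\gamma^2\rceil,\quad q_0=\frac1{8J}.$$

Slots are grouped into *rounds* of $P=2J+1$ slots: one *home slot*, *test slots* $1,\dots,J$ and *guard slots* $1,\dots,J$. For each *scale* $j=1,\dots,J$, the rounds are partitioned into consecutive *$j$-blocks* of length $L_j=2^j$. Every SU tosses a private fair coin in every guard slot.

A SU uses its *home* channel $h$ whenever no trial sends it elsewhere. A new SU has no home and is silent in those slots. We treat it as having a private home that is always busy. The SUs present in the first slot may instead start with distinct homes. A channel that is nobody's home is *vacant*.

At the start of each $j$-block $b$, SU $m$ draws a uniform number $\omega_{m,b}\in[0,1]$ and a uniform channel $k=k_{m,b}$. If $\omega_{m,b}\le q_j$ and $k\ne h$, it starts a *$j$-trial* with *target* $k$. Here $q_j\le q_0$ is a private variable specified below. The trial lasts at most until the end of $b$. While it runs, the SU uses $k$ in test slot $j$, and also in guard slot $j$ when its coin shows heads.

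Let $x_u$ be the state of $h$ in the home slot of round $u$. Let $y_u$ be the state of $k$ in test slot $j$. For an interval $A$ of rounds, put
$$D(A)=\sum_{u\in A}(y_u-x_u).$$
The trial is *dropped* at the end of a round in either of two cases:

1. The SU has collided on $k$ in test slot $j$ or guard slot $j$.
2. Some interval $A$ of the trial has $D(A)<-2\sqrt{\Lambda|A|}$.

### C. Claims

The target *passes* if the first half $A$ of the block satisfies $D(A)>6\sqrt{\Lambda|A|}$. If the trial is still running at the midpoint and the target passes, the SU makes a *$j$-claim* and drops its trials of scales above $j$.

While a claiming trial runs, the SU also uses $k$ upon heads in each guard slot $i>j$, until it has found $k$ idle $\Lambda$ times in that guard slot. It ignores collisions in these extra slots.

At the end of the block, the SU *moves* its home to $k$ if the claiming trial is still running and, during the second half, it found $k$ idle at least $\Lambda$ times in every guard slot $i\ge j$.

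### D. Epochs and Budgets

Each SU divides its own time into *epochs*. An epoch that starts after round $u$ has *nominal interval* $I=(u,u+\ell]$. Here $\ell$ is the largest power of two dividing $u$, with $\ell=N$ for $u=0$. Every block that starts during the epoch is contained in $I$.

A number $\mu\in[0,1]$ is *consistent* if
$$\Big|\sum_{u\in A}x_u-\mu|A|\Big|\le\sqrt{\Lambda|A|}\tag{3}$$
for all intervals $A$ of the epoch so far. The SU raises a private *alarm* when no number is consistent.

The epoch ends at the earliest of three times: the end of $I$, an alarm, and the end of the block of a claim made in this epoch. All running trials are then dropped.

The *depth* $n^*$ of a trial is the first $n$ for which $D$ over its first $n$ rounds exceeds $3\sqrt{\Lambda n}$. If there is no such $n$, the depth is the number of rounds that the trial ran. The *charge* of the trial is $\sqrt{n^*}$.

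Each epoch starts with $q_j=q_0$ and an empty account for every scale $j$. When a $j$-trial stops, its charge is added to account $j$. If the account reaches
$$B_\ell=\Gamma\sqrt{\kappa\ell},$$
it is emptied and $q_j$ is halved.

**Algorithm 1** BVS at one SU

> start an epoch at the first round boundary at which the SU is present
> **for** each round **do**
> 1. for each block starting now, draw $(\omega,k)$ and possibly start a trial
> 2. play the $P$ slots
> 3. apply the drop rules and the alarm test; an alarm drops all trials
> 4. move, if a claim completes successfully now
> 5. charge the trials that stop now and update the $q_j$
> 6. if the epoch ends, drop all trials and start a new epoch
> 7. if a running trial is at its midpoint and its target passes, make a claim
>
> **end for**

A SU has at most one running claim, so its channel is well defined in every slot.

## V. Regret Analysis

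*Theorem 1:* There is an absolute constant $C$ with the following property. If all SUs run Algorithm 1 with the same $\kappa\ge1$, then in every environment of Section III,
$$R(T)\le\frac{C\ln^7(KT)}{\gamma}\Big(\underbrace{M\sqrt{\kappa VT}}_{(a)}+\underbrace{K\sqrt{VT/\kappa}}_{(b)}\Big).\tag{4}$$
In particular, $\kappa=K/M$ gives $R(T)\le2C\gamma^{-1}\sqrt{MKVT}\ln^7(KT)$.

Term (a) covers trials, collisions and small gaps. Term (b) covers the time spent finding better vacant channels. The choice $\kappa=1$ needs no knowledge of $M$ and gives the same order when $M/K$ is bounded below.

Since $R(T)\le MT$, we may assume $\kappa\Lambda V\le T$. We append a segment without SUs so that there are exactly $N$ rounds. Note that $T\le N\le2T$, and that $J$, $P$ and $\ln K$ are $O(\Gamma)$.

### A. Concentration and Distinct Homes

A round is *mixed* if a segment boundary falls inside it. There are at most $V$ mixed rounds. Each mixed round forms a *piece*, and so do the rounds contained in one segment. There are at most $3V$ pieces.

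A block is *clean* if it lies in one piece. We write $p_k$ for the idle probability in the piece under discussion, using the first slot of a mixed round. For a SU without a home, $p_h=0$.

*Lemma 1:* With probability at least $1-(KT)^{-10}$, the following hold for every channel $k$.

- **(R1)** Fix a slot position and an interval of $n$ rounds within a piece. The number of rounds in which $k$ is idle in that position is within $\sqrt{\Lambda n}$ of $np_k$.
- **(R2)** Fix a guard slot, a SU and such an interval. The number of rounds in which $k$ is idle and the SU has heads in that slot is within $\sqrt{\Lambda n}$ of $np_k/2$.
- **(R3)** Fix a guard slot, SUs $m\ne m'$ and any interval of rounds. Suppose that in at least $\Lambda$ of these rounds, $k$ is idle and $m$ has heads in that slot. Then $m'$ has heads in one such round and tails in another.

*Proof:* (R1) and (R2) are trivial for a mixed round. Otherwise, let $X_1,\dots,X_n$ be the states in (R1), and put $\beta=(1-\rho^{01}-\rho^{10})^P$. Since $P$ is odd, $-1\le\beta\le1-\gamma$. The variables $\xi_i=X_i-p_k-\beta(X_{i-1}-p_k)$ are martingale differences with conditional range of length one, and
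$$(1-\beta)\sum_{i=1}^n(X_i-p_k)=(X_1-p_k)-\beta(X_n-p_k)+\sum_{i=2}^n\xi_i.$$
By the Azuma–Hoeffding inequality, $|\sum\xi_i|\le\sqrt{\Gamma n}/2$ except with probability $2e^{-\Gamma/2}$. This gives (R1), because $2\le\sqrt{\Gamma n}/2$.

Given the states, the count in (R2) is within $\sqrt{\Gamma n}/2$ of half the count in (R1), with the same failure probability. Given the states and the coins of $m$, an instance of (R3) fails with probability at most $2\cdot2^{-\Lambda}\le2e^{-\Gamma/2}$.

At most $MV\le KT$ SUs ever appear, so there are at most $36(KT)^5$ conditions. A union bound finishes the proof. ∎

The failure event costs $O(1)$ regret. **From now on, we fix states and coins satisfying (R1)–(R3).** The only remaining randomness consists of the independent draws $(\omega_{m,b},k_{m,b})$.

Put $\varepsilon_j=\sqrt{2\Lambda/L_j}$ and $g=p_k-p_h$. Within a piece, (R1) gives
$$\big|D(A)-g|A|\big|\le2\sqrt{\Lambda|A|}.\tag{5}$$
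Whether a channel passes for a given home is determined by the states. In a clean $j$-block,
$$g>8\varepsilon_j\ \Longrightarrow\ k\text{ passes}\ \Longrightarrow\ g>4\varepsilon_j.\tag{6}$$
If $k$ passes, then $p_k>4\varepsilon_j$, and hence $L_j/2>16\Lambda$. Thus (R2) implies:

- **(R4)** Suppose that $k$ passes in a clean block. For every SU and every guard slot, each half of the block has at least $\Lambda$ rounds in which $k$ is idle and the SU has heads.

*Lemma 2:* No two SUs ever have the same home.

*Proof:* Suppose that $m$ moves to $k$ at the end of a $j$-block with second half $A$, and that $m'\ne m$ has home $k$ just afterwards. During $A$, SU $m$ found $k$ idle at least $\Lambda$ times in guard slot $j$.

If $k$ was the home of $m'$ throughout $A$, then by (R3), $m'$ had tails in one of those slots and was on $k$. The collision would have dropped the trial of $m$.

Otherwise, $m'$ moved to $k$ at the end of an $i$-block whose last round lies in $A$. There are three cases.

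- If $i=j$, the blocks coincide. By (R3), both SUs had heads in a guard slot $j$ in which $k$ was idle, so they collided.
- If $i<j$, the $i$-block lies in $A$. During its claim, $m'$ found $k$ idle $\Lambda$ times in guard slot $j$. By (R3), $m$ had heads in one of these slots, so its trial was dropped.
- If $i>j$, both blocks end together. The previous case applies with the roles exchanged.

Each case is a contradiction. ∎

Cut the horizon at all piece boundaries and at the ends of all blocks that are not clean. This produces $n_s\le3V(J+1)$ *stretches*.

Every move strictly inside a stretch comes from a clean block, so by (6) it increases $p_h$. Hence, for every threshold $\theta$, the following counts are nonincreasing inside a stretch: the number of SUs with $p_h\le\theta$, and the number of vacant channels with $p_k>\theta$ (or with $p_k\ge\theta$).

A block is *ordinary* if its end is not the end of a stretch. An ordinary block is clean. All its sub-blocks are then clean, so it lies in one stretch. For each $j$, at most $n_s$ of the $j$-blocks are not ordinary.

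### B. Progress in One Block

Fix a clean $j$-block $b$. Let $Z_b$ be the number of alarms in $b$ plus the number of claims of scales below $j$ in $b$. A SU is *free* if it has no such alarm or claim. A channel is *touched* if it is the target of such a claim or the home of the claimant. At most $Z_b$ SUs are not free, and at most $2Z_b$ channels are touched.

Let $Z$ be the total number of alarms and claims over the horizon. For each $j$, we have $\sum_bZ_b\le Z$.

Let $\mathcal F_b$ be the history before the draws at the start of $b$. Let $\mathcal F_b^+$ also include the draws for all blocks of scales below $j$ inside $b$.

*Lemma 3:* The number $Z_b$, the free SUs and the touched channels are determined by $\mathcal F_b^+$. Suppose that $m$ is free, and that $k$ is vacant at the start of $b$, is not touched, and passes for $m$. Then
$$\mathbb P[m\text{ moves to }k\text{ at the end of }b\mid\mathcal F_b^+]\ge\frac{q_j}{2K},\tag{7}$$
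where $q_j$ is the value held by $m$ at the start of $b$.

*Proof:* Trials of scales at least $j$ use only test and guard slots with indices at least $j$. Trials of smaller scales ignore collisions in those slots. Trials of scales at least $j$ also cause no move or epoch end strictly inside $b$, and their claims drop no smaller trial. By induction over the rounds of $b$, they do not affect the smaller trials or the alarms. This proves the first statement.

The draws for $b$ itself are independent of $\mathcal F_b^+$. With conditional probability at least $(q_j/K)(1-Mq_0/K)\ge q_j/(2K)$, SU $m$ is the only SU to start a $j$-trial on $k$.

On this event, nobody else uses $k$ in test slot $j$ or guard slot $j$ during $b$. The second drop rule does not apply, by (5) and (6). The epoch of $m$ covers $b$ because $m$ is free. Thus $m$ makes a claim, which succeeds by (R4). ∎

### C. Number of Restarts

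Every claim leads to a new epoch with fresh budgets, so we need to show that claims are rare.

*Lemma 4:* $\mathbb EZ=O(\Gamma^3MV)$.

*Proof:* While an epoch stays within one piece, $p_h$ is consistent by (R1). Hence there are at most $3MV$ alarms.

Fix $j$. Blocks that are not ordinary contain at most $Mn_s$ $j$-claims. Let $w(\theta)$ be the number of vacant channels with $p_k>\theta$, and give each SU the potential
$$\Phi_m=\log_2\big(1+w(p_h+4\varepsilon_j)\big).$$
It lies in $[0,\log_2(1+K)]$ and is nonincreasing inside a stretch.

At the start of an ordinary $j$-block $b$, let $S_m$ be the set of vacant channels that pass for $m$. Put $w_1=w(p_h+4\varepsilon_j)$ and $w_2=w(p_h+8\varepsilon_j)$. By (6), $|S_m|\le w_1$. For at least half of the channels in $S_m$, moving there lowers $\Phi_m$ by at least one:

- If $2w_2<w_1$, a move to any channel in $S_m$ leaves $2^{\Phi_m}\le1+w_2\le(1+w_1)/2$.
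- Otherwise, the $\lceil w_1/2\rceil$ best vacant channels all pass. A move to any of them leaves $2^{\Phi_m}\le\lceil w_1/2\rceil\le(1+w_1)/2$.

By Lemma 3, for a free SU, the expected decrease of $\Phi_m$ over $b$ given $\mathcal F_b^+$ is at least $q_j|S_m|/(4K)$.

A free SU can make a $j$-claim only on a channel that is in $S_m$ or is touched. Indeed, an untouched channel that is a home at the start of $b$ keeps its owner throughout $b$. If it passes, (R4) and (R3) force a collision in the first half.

So a free SU makes a $j$-claim with conditional probability at most $q_j(|S_m|+2Z_b)/K$. Any other SU does so with probability at most $q_0$. Summing over SUs and blocks, the expected number of $j$-claims is at most
$$Mn_s\big(1+4\log_2(1+K)\big)+3q_0\,\mathbb EZ.$$
We sum over $j$ and add the alarms. Since $3q_0J=3/8$ and $Z$ is bounded, rearranging proves the lemma. ∎

### D. Effect of the Budgets

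Consider an epoch with nominal interval $I$ of length $\ell$ and home $h$. Imagine that the test (3) is run on $h$ throughout $I$. The set of consistent numbers shrinks over time. Choose a *reference value* $\mu(h,I)$ in the last nonempty one of these sets. This choice depends only on the fixed states.

Fix a scale $j$ with $L_j\le\ell$. Divide $[0,1]$ into *cells* $[i\varepsilon_j,(i+1)\varepsilon_j)$. There are at most $2\sqrt{L_j}$ cells.

Let $\bar y_n(b,k)$ be the average state of $k$ in test slot $j$ over the first $n$ rounds of the $j$-block $b$. Suppose that a $j$-trial on $k$ in $b$ has depth $n^*>n$. After $n$ rounds, there has been no alarm and $|D|\le3\sqrt{\Lambda n}$. Therefore
$$\mu(h,I)\in Y_n(b,k):=\Big[\bar y_n(b,k)-4\sqrt{\Lambda/n},\ \bar y_n(b,k)+4\sqrt{\Lambda/n}\Big].$$
If $n^*>1$, apply this to the largest power of two below $n^*$. It follows that, if $\mu(h,I)$ lies in cell $c$, the charge of the trial is at most
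$$\psi_c(b,k)=\min\Big\{\sqrt{L_j},\ 1+\sum_{n=1,2,4,\dots,L_j/2}\sqrt{2n}\,\mathbf 1\{c\cap Y_n(b,k)\ne\varnothing\}\Big\}.$$

The interval $Y_n(b,k)$ meets at most $8\sqrt{L_j/(2n)}+2\le10\sqrt{L_j/(2n)}$ cells. Hence $\sum_c\psi_c(b,k)\le12J\sqrt{L_j}$. Define
$$\Psi_c=\frac1K\sum_{b\subseteq I}\sum_k\psi_c(b,k),$$
where $b$ ranges over $j$-blocks. Then
$$\Psi_c\le\frac{\ell}{\sqrt{L_j}},\qquad\sum_c\Psi_c\le\frac{12J\ell}{\sqrt{L_j}}.\tag{8}$$
The second bound is the key to adaptation. All cells together cost only a logarithmic factor more than the worst case for one cell, however often the channels change.

*Lemma 5:* With probability at least $1-(KT)^{-10}$, the following holds for every epoch of every SU and every scale $j$ with $L_j\le\ell$. If $c$ is the cell of the reference value, then throughout the epoch
$$q_j\ge\min\Big\{q_0,\frac{B_\ell}{8\Psi_c}\Big\},\tag{9}$$
and the $j$-trials of the epoch have total charge at most $4JB_\ell$.

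*Proof:* Fix $(m,I,j,c)$ and put $q^\circ=B_\ell/(4\Psi_c)$. The sum
$$\sum_{b\subseteq I}\mathbf 1\{\omega_{m,b}\le q^\circ\}\,\psi_c(b,k_{m,b})$$
has independent terms in $[0,\sqrt\ell]$ and mean at most $B_\ell/4$. By the exponential Markov inequality, it reaches $B_\ell$ with probability at most
$$\exp\Big(\Big(\frac{e-1}4-1\Big)\frac{B_\ell}{\sqrt\ell}\Big)\le e^{-\Gamma/2}.$$
We take a union bound over the at most $6KT^4$ tuples.

Outside the failure event, the account never fills once $q_j\le q^\circ$. This gives (9). By (8), $q^\circ\ge\ell^{-1/2}\ge2^{-J/2}$, so there are at most $J/2$ halvings. The charge incurred at each value of $q_j$ is at most $B_\ell+\sqrt\ell\le2B_\ell$. ∎

The next lemma shows that an epoch cannot last long while many better channels are vacant. For a clean $j$-block $b$, put $z_b=2\,\mathbb E[Z_b\mid\mathcal F_b]$. Let $\sigma_{m,b}$ be the number of channels that are vacant at the start of $b$ and satisfy $p_k>p_h+8\varepsilon_j$, where $h$ is the home of $m$.

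*Lemma 6:* With probability at least $1-(KT)^{-10}$, every epoch of every SU $m$ and every scale $j$ satisfy
$$\sum_b q_j\,(\sigma_{m,b}-z_b)_+\le2K(\Gamma+1).\tag{10}$$
The sum is over the clean $j$-blocks that start during the epoch, and $q_j$ is taken at the start of $b$.

*Proof:* Fix $m$, a nominal interval $I$ and $j$. Put $\eta_b=q_j(\sigma_{m,b}-z_b)_+/(2K)$ if $m$ is in epoch $I$ at the start of $b$, and $\eta_b=0$ otherwise. Note that $\eta_b\le1$.

If $m$ is not free in $b$, its epoch is over by the end of $b$. If it is free, Lemma 3 and (6) show that it moves with probability at least $q_j(\sigma_{m,b}-2Z_b)_+/(2K)$. By Jensen's inequality, the epoch is over by the end of $b$ with probability at least $\eta_b$, given $\mathcal F_b$.

Since $(1-\eta)e^\eta\le1$, the process
$$\mathbf 1\{\text{the epoch continues after }b\}\exp\Big(\sum_{b'\le b}\eta_{b'}\Big),$$
started from 1, is a nonnegative supermartingale. If $\sum_b\eta_b>\Gamma+1$, it exceeds $e^\Gamma$ just before the last block with $\eta_b>0$. By Ville's inequality, this has probability at most $e^{-\Gamma}$. A union bound finishes the proof. ∎

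The failure events of Lemmas 5 and 6 add only $O(1)$ to the expected charges and counts below, since those quantities are at most $MJN$.

### E. Proof of Theorem 1

The mixed rounds cost at most $MPV$, which is absorbed in term (a). For any other round $u$, lying in segment $v$, let
$$G(u)=\sum_{k\in\mathcal K_v^*}p_k-\sum_mp_{h_m},$$
where $h_m$ is the current home of SU $m$. The regret in these rounds is the sum of two parts. The first is the expected amount by which the actual rewards fall short of $P\sum_u\sum_mp_{h_m}$. The second is $P\,\mathbb E\sum_uG(u)$.

**Term (a).** We bound the first part, starting with the total charge $Q$ of all trials.

The nominal lengths of a SU's successive epochs strictly increase until an alarm or a claim ends one of them. Hence there are at most $Z+MV$ epochs of each nominal length $\ell$. There are also at most $MN/\ell$ of them. Taking the geometric mean of these two bounds gives
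$$\sum_{\text{epochs}}\sqrt\ell\le(J+1)\sqrt{(Z+MV)MN}.$$
Lemmas 4 and 5 and Jensen's inequality yield
$$\mathbb EQ=O\big(\Gamma^{11/2}M\sqrt{\kappa VN}\big).\tag{11}$$

The shortfall has three sources.

*Fluctuation at home.* Cut each SU's time at epoch and piece boundaries. This gives $O(J(Z+MV))$ intervals of total length at most $MN$. By (R1) and the Cauchy–Schwarz inequality, replacing the idle probabilities of the homes by their actual states costs $O(\Gamma^3M\sqrt{\Lambda VN})$ in expectation.

*Absence from home.* A trial uses at most $J+1$ slot positions. It uses each during an interval of rounds, either always or upon heads. Consider a subinterval of $n$ rounds within one piece. By (R1) and (R2), using $k$ instead of $h$ in one position loses at most
$$2\sqrt{\Lambda n}-\alpha gn,\qquad\alpha\in\{1/2,1\}.\tag{12}$$
The trial survived the first $n-1$ of these rounds. The second drop rule and (5) give $-gn\le4\sqrt{\Lambda n}+1$. Hence (12) is at most $7\sqrt{\Lambda n}$.

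In a clean block, the loss per position is at most $7\sqrt{\Lambda n^*}$. This is immediate if the trial ran only $n^*$ rounds. Otherwise, (5) and the definition of depth give $g>\sqrt{\Lambda/n^*}$, and (12) is at most $2\Lambda/g\le2\sqrt{\Lambda n^*}$. Thus trials in clean blocks lose at most $7(J+1)\sqrt\Lambda\,Q$.

At each scale, the pieces split the remaining blocks into at most $6V$ intervals of total length at most $N$. Trials in those blocks therefore lose $O(J^2M\sqrt{\Lambda VN})$ in total.

*Collisions.* By Lemma 2, each collision involves at most one SU at its home. A trial suffers at most two collisions on its target, plus at most $J\Lambda$ more if it makes a claim. There are at most $Q$ trials. So at most $4Q+2J\Lambda Z$ transmissions are lost.

By (11), Lemma 4 and $\Lambda V\le T$, the three sources total
$$O\big(\Gamma^{13/2}M\sqrt{\kappa\Lambda VN}\big).\tag{13}$$

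**Term (b).** Put
$$L^*=\frac N{\kappa V},\qquad\Delta_j=12\varepsilon_j.$$
Let $j^*$ be the largest $j$ with $L_j\le L^*$. It exists because $L^*\ge\Lambda$.

Let $\theta^*$ be the smallest idle probability in $\mathcal K_v^*$. Segments without SUs contribute nothing and are omitted. By Lemma 2, we can pair the SUs whose homes are outside $\mathcal K_v^*$ with the vacant channels in $\mathcal K_v^*$. Each pair has $p_h\le\theta^*\le p_k$, and $G(u)$ is the sum of the gaps $g=p_k-p_h$. Since $\Delta_1>1$ and $\Delta_{j-1}=\sqrt2\Delta_j$,
$$g\le2\Delta_{j^*}+\sum_{j\le j^*}3\Delta_j\,\mathbf 1\{g\ge2\Delta_j\}.\tag{14}$$

Fix $j\le j^*$ and one of the two thresholds $\theta=\theta^*-\Delta_j$ and $\theta=\theta^*$. The threshold is constant on each stretch. At the start of an ordinary $j$-block $b$, define
$$U_b=\{m:p_{h_m}\le\theta\},\qquad W_b=\{k\text{ vacant}:p_k\ge\theta+\Delta_j\},$$
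and put $X_b=\min\{|U_b|,|W_b|\}$.

A pair with $g\ge2\Delta_j$ spans $[\theta,\theta+\Delta_j]$ for at least one of the two thresholds. By monotonicity, the number of such pairs in any round of $b$ is at most the sum of the two values of $X_b$. We will show that
$$\mathbb E\sum_bX_b=O\big(\Gamma^3KV\sqrt{L^*/L_j}\big).\tag{15}$$

Put $q^*=q_0\sqrt{L_j/L^*}\le q_0$. Call a SU *steady* in $b$ if the test (3) for its current home and epoch would raise no alarm up to the end of $b$. Every free SU is steady. Call $b$ *slow* if $U_b$ contains a steady SU with $q_j<q^*$, and *fast* otherwise. Since the states are fixed, these properties are determined by $\mathcal F_b$.

*Fast blocks.* Each move from $U_b$ to $W_b$ lowers the number of vacant channels with $p_k\ge\theta+\Delta_j$ by one, and no move raises it. If $Z_b\le X_b/4$, Lemma 3 shows that its expected decrease over $b$, given $\mathcal F_b^+$, is at least
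$$\frac{q^*}{2K}(|U_b|-Z_b)(|W_b|-2Z_b)\ge\frac{3q^*X_b|W_b|}{16K}.$$
Let $H=1+1/2+\dots+1/n$, where $n$ is the current number of such channels. Each unit decrease of $n$ over $b$ lowers $H$ by at least $1/|W_b|$. Hence every fast block satisfies
$$X_b\le4Z_b+\frac{6K}{q^*}\,\mathbb E[\text{decrease of }H\text{ over }b\mid\mathcal F_b^+].$$
Inside a stretch, $H$ is nonincreasing and at most $1+\ln K$. So the fast blocks contribute at most
$$4\,\mathbb EZ+\frac{6Kn_s(1+\ln K)}{q^*},$$
which is within the bound (15).

*Slow blocks.* Here we use $X_b\le z_b+(|W_b|-z_b)_+$, and we have $\mathbb E\sum_bz_b\le2\,\mathbb EZ$. We bound the remaining sum on the events of Lemmas 5 and 6.

For each slow block, choose a steady SU $m\in U_b$ with $q_j<q^*$. Assign the block to the pair $(I,c)$, where $I$ is the nominal interval of the epoch of $m$ and $c$ is the cell of its reference value. By (9),
$$\frac{B_\ell}{8\Psi_c}<q^*\le q_0.\tag{16}$$
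This forces $\ell>N/V$. Otherwise, (8) would give
$$\frac{B_\ell}{8\Psi_c}\ge\frac\Gamma8\sqrt{\frac{\kappa L_j}{\ell}}\ge\sqrt{\frac{L_j}{L^*}}\ge q^*.$$

Fix a pair $(I,c)$ to which some block is assigned. Consider all SUs that start epoch $I$ with reference value in $c$. For each of them, the $j$-blocks that start during this epoch and in which it is steady form an initial run of the $j$-blocks of $I$. Let $m'$ be a SU with the longest run. Then $m'$ is in epoch $I$ and steady in every block assigned to $(I,c)$.

In a clean $j$-block, (3) and (R1) show that a steady SU has $|p_h-\mu(h,I)|\le\sqrt2\varepsilon_j$. So in each assigned block, with its chosen SU $m$,
$$p_{h_{m'}}\le p_{h_m}+(1+2\sqrt2)\varepsilon_j<\theta+4\varepsilon_j.$$
It follows that $|W_b|\le\sigma_{m',b}$. By (9) and (16), SU $m'$ has $q_j\ge B_\ell/(8\Psi_c)$ throughout the epoch. Applying (10) to $m'$ gives
$$\sum_{b\text{ assigned to }(I,c)}(|W_b|-z_b)_+\le16K(\Gamma+1)\frac{\Psi_c}{B_\ell}.$$

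By (8), the sum over all cells is $O\big(KJ\sqrt{\ell/(\kappa L_j)}\big)$. There are at most $N/\ell$ nominal intervals of length $\ell$. Summing over powers of two $\ell>N/V$ gives
$$O\Big(KJ\sqrt{\frac{NV}{\kappa L_j}}\Big)=O\big(JKV\sqrt{L^*/L_j}\big).$$
This proves (15).

Finally, at most $n_s$ of the $j$-blocks are not ordinary, and each round has at most $M$ pairs. Since $\Delta_jL_j=O(\sqrt{\Lambda L_j})$ and $\Delta_{j^*}=O(\sqrt{\Lambda/L^*})$, (14) and (15) give
$$P\,\mathbb E\sum_uG(u)=O\big(\Gamma M\sqrt{\kappa\Lambda VN}+\Gamma^5K\sqrt{\Lambda VN/\kappa}\big).\tag{17}$$
Adding (13) and (17), and using $\Lambda\le2\Gamma/\gamma^2$ and $N\le2T$, proves (4). ∎

### F. Gradual Changes

The same policy also handles channels that never stop drifting.

*Corollary 1:* Suppose that $M$ SUs are present throughout, and that the states are independent over time with idle probabilities $p_k(t)$. Let
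$$\mathcal V=\sum_{t<T}\max_k|p_k(t+1)-p_k(t)|.$$
Without knowing $\mathcal V$, BVS with $\gamma=1$ and $\kappa=K/M$ has regret
$$O\big(\sqrt{MK}\,(\sqrt T+\mathcal V^{1/3}T^{2/3})\ln^7(KT)\big)$$
against the $M$ channels with the largest $p_k(t)$ in each slot.

*Proof:* Greedily form maximal segments whose internal variation is at most $\tau_v^{-1/2}$. For every segment except the last, its variation $\delta_v$ including the next step exceeds $(2\tau_v)^{-1/2}$. Hölder's inequality gives
$$V-1\le\sum_{v<V}\delta_v^{2/3}(2\tau_v)^{1/3}\le\mathcal V^{2/3}(2T)^{1/3}.$$

Let $p_{k,v}$ be the idle probability in the first slot of segment $v$. Over $n\le\tau_v$ rounds, the drift shifts the mean count in (R1) by at most $\sqrt n$. Hoeffding's inequality therefore gives (R1), and the rest of Lemma 1 follows as before. The proof of Theorem 1 uses the law of the states only through Lemma 1. Replacing $p_{k,v}$ by $p_k(t)$ changes the benchmark by at most $M\sum_v\sqrt{\tau_v}\le M\sqrt{VT}$. ∎

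## VI. Lower Bound for a Central Controller

A central controller chooses the channels of all SUs and sees all their observations.

*Theorem 2:* Let $M\le K/2$ SUs be present throughout, and let the $V$ segments have equal length $\tau=T/V$. For every central controller, even one that knows $\tau$, there are independent Bernoulli channels with
$$R(T)\ge\frac1{128}\min\{MT,\sqrt{MKVT}\}.\tag{18}$$

*Proof of Theorem 2:* Consider one segment, and put $\epsilon=\frac18\min\{1,\sqrt{K/(M\tau)}\}$. In instance $S$, the channels in the set $S$ have idle probability $1/2+\epsilon$ and the others have $1/2$.

Let $n_k\le\tau$ be the number of slots in which channel $k$ is sensed, so that $\sum_kn_k\le M\tau$. For $|S|\le M$, the regret is at least $\epsilon f(S)$, where
$$f(S)=\sum_{k\in S}(\tau-\mathbb E_Sn_k).$$
Let $f_i$ be the average of $f(S)$ over the sets of size $i$. We show that $\max\{f_{M-1},f_M\}\ge M\tau/8$.

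Suppose that $f_{M-1}<M\tau/8$. Choose $S$ of size $M-1$ and $k\notin S$ uniformly. The average of $\mathbb E_Sn_k$ is at most
$$\frac{\tau+f_{M-1}}{K-M+1}\le\min\Big\{\frac{9\tau}{16},\frac{9M\tau}{4K}\Big\}.$$
The Kullback–Leibler divergence between the histories under $S$ and $S\cup\{k\}$ is at most $4\epsilon^2\mathbb E_Sn_k$. By the inequalities of Pinsker and Jensen, the average of $\mathbb E_{S\cup\{k\}}n_k$ is at most
$$\frac{9\tau}{16}+\tau\epsilon\sqrt{\frac{9M\tau}{2K}}\le\frac{7\tau}8.$$
Hence $f_M\ge M\tau/8$.

Now draw the size of $S$ uniformly from $\{M-1,M\}$ and then draw $S$ uniformly, independently in every segment. Observations from earlier segments act only as independent randomization. Each segment therefore has expected regret at least $\epsilon M\tau/16$. Summing over the segments gives (18). ∎

Theorems 1 and 2 determine the minimax regret for Bernoulli channels with $M\le K/2$. It is $\min\{MT,\sqrt{MKVT}\}$ up to a factor $O(\ln^7(KT))$, whether or not there is a controller and whether or not the changes are announced.

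## VII. Conclusions

We have shown that anonymous SUs with a common clock and collision feedback can track piecewise-stationary Bernoulli channels with regret $\sqrt{MKVT}$, up to logarithms, without knowing anything about the changes. For $M\le K/2$, this is the rate of a central controller that knows the change times. The SUs never reconcile their estimates. Each compares its own channel with random ones and slows down only when these comparisons become costly.

The result concerns orders of growth. We have not optimized the constants or logarithmic factors, and we make no claim about performance at the sizes simulated in [1]. We also do not claim that the dependence on $\gamma$ is optimal, or that the rate is optimal when $M$ is close to $K$.

## References

[1] S. Ye, T. Wang, and S. Wang, "Thompson sampling based dynamic spectrum access in non-stationary environments," *IEEE Trans. Cogn. Commun. Netw.*, 2023, doi: 10.1109/TCCN.2023.3237578.

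[2] A. Anandkumar, N. Michael, A. K. Tang, and A. Swami, "Distributed algorithms for learning and cognitive medium access with logarithmic regret," *IEEE J. Sel. Areas Commun.*, vol. 29, no. 4, pp. 731–745, 2011.

[3] J. Rosenski, O. Shamir, and L. Szlak, "Multi-player bandits: A musical chairs approach," in *Proc. ICML*, 2016.

[4] L. Besson and E. Kaufmann, "Multi-player bandits revisited," in *Proc. ALT*, 2018.

[5] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," in *Proc. NeurIPS*, 2019.

[6] S. Bubeck, T. Budzinski, and M. Sellke, "Cooperative and stochastic multi-player multi-armed bandit: Optimal regret with neither communication nor collisions," in *Proc. COLT*, 2021.

[7] C. Gan, "Square-root regret for adversarial multiplayer bandits without collision information or shared randomness," arXiv:2610.05688, 2026.

[8] C. Tekin and M. Liu, "Online learning of rested and restless bandits," *IEEE Trans. Inf. Theory*, vol. 58, no. 8, pp. 5588–5611, 2012.

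[9] H. Liu, K. Liu, and Q. Zhao, "Learning in a changing world: Restless multiarmed bandit with unknown dynamics," *IEEE Trans. Inf. Theory*, vol. 59, no. 3, pp. 1902–1916, 2013.

[10] A. Garivier and E. Moulines, "On upper-confidence bound policies for switching bandit problems," in *Proc. ALT*, 2011.

[11] Y. Cao, Z. Wen, B. Kveton, and Y. Xie, "Nearly optimal adaptive procedure with change detection for piecewise-stationary bandit," in *Proc. AISTATS*, 2019.

[12] P. Auer, P. Gajane, and R. Ortner, "Adaptively tracking the best bandit arm with an unknown number of distribution changes," in *Proc. COLT*, 2019.

[13] C.-Y. Wei and H. Luo, "Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach," in *Proc. COLT*, 2021.

[14] L. Wei and V. Srivastava, "On distributed multi-player multiarmed bandit problems in abruptly changing environment," in *Proc. IEEE CDC*, 2018, arXiv:1812.05165.

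[15] A. Daniely, A. Gonen, and S. Shalev-Shwartz, "Strongly adaptive online learning," in *Proc. ICML*, 2015.

[16] D. A. Berry, R. W. Chen, A. Zame, D. C. Heath, and L. A. Shepp, "Bandit problems with infinitely many arms," *Ann. Statist.*, vol. 25, no. 5, pp. 2103–2116, 1997.

[17] O. Avner and S. Mannor, "Multi-user lax communications: A multi-armed bandit approach," in *Proc. IEEE INFOCOM*, 2016.

[18] M. K. Hanawal and S. J. Darak, "Multiplayer bandits: A trekking approach," *IEEE Trans. Autom. Control*, vol. 67, no. 5, pp. 2237–2252, 2022.

[19] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, no. 1, pp. 48–77, 2002.

[20] J.-Y. Audibert, S. Bubeck, and G. Lugosi, "Regret in online combinatorial optimization," *Math. Oper. Res.*, vol. 39, no. 1, pp. 31–45, 2014.
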